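# Generalized Belief Propagation Lower Bounds for Log-Supermodular Models with Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Jafari Siavoshani, Jaggi, Kashyap, and Vontobel showed that generalized belief propagation (GBP) with 2×2 regions lower bounds the partition function of the homogeneous 2D Ising model when the grid is at most 5×5 or has width 3. We prove this bound for every grid size and for arbitrary binary log-supermodular local functions on the 2×2 squares. Diagonal interactions, three- and four-variable interactions, and hard constraints are all allowed. The bound holds at the global optimum of the free energy and is never weaker than the Bethe bound. We also prove the conjecture of Chan *et al.* on region graphs that satisfy the Pakzad–Anantharam condition. Finally, we show that our grid result fails for every larger rectangular region shape, and for two bits per site.**

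## I. Introduction

Many counting problems, including the enumeration of 2D constrained arrays, ask for the partition function $Z$ of a graphical model. Exact evaluation is usually out of reach, and estimates are most useful when their error has a known sign.

Two standard estimates come from minimizing an approximate free energy. The Bethe free energy gives $Z_{\mathrm B}$. The free energy of a region graph $\mathcal R$, which goes back to Kikuchi [3], gives $Z_{\mathcal R}$. The stationary points of the latter correspond to the fixed points of GBP [2], so every GBP estimate satisfies $Z_{\mathcal R,\mathrm{GBP}}\le Z_{\mathcal R}$.

For $Z_{\mathrm B}$, the sign of the error is well understood. Sudderth *et al.* [4] conjectured a lower bound for attractive pairwise models and proved special cases. Ruozzi [5], using Vontobel's graph covers [6], proved $Z_{\mathrm B}\le Z$ for all binary log-supermodular models. Weller and Jebara [7] gave another proof in the pairwise case.

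Less is known about $Z_{\mathcal R}$. Prompted by experiments of Sabato and Molkaraie [8], Chan *et al.* [1] obtained the lower bound for homogeneous binary nearest-neighbor models with $2\times2$ regions, on grids of size at most $5\times5$ or of size $3\times n$. They conjectured it for all log-supermodular models whose region graph satisfies the convexity condition of Pakzad and Anantharam [9, Theorem 3]. Their paper is the closest earlier work.

On the infinite homogeneous lattice, the $2\times2$ approximation is known [3] to agree with the variational approximation of Kramers and Wannier [10]. Related lower bounds on entropy densities, some proved and some conjectured, are discussed in [11]. Recent studies of the accuracy of GBP include [12], [13]. We know of no published analogue of Ruozzi's theorem for $Z_{\mathcal R}$.

Our main result is that

$$Z_{\mathrm B}\le Z_{\mathcal R}\le Z$$

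for every binary log-supermodular model whose local functions fit into the $2\times2$ squares of a grid of any size. We also prove the conjecture of [1], and we show that the $2\times2$ squares cannot be replaced by larger rectangles.

Given arbitrary beliefs, we construct a true distribution that is more positively dependent than the beliefs and has at least their region-based entropy. There are two steps.

- We attach the regions one at a time, by identifying duplicate variables. Along an edge with nonnegative covariance, an identification costs at most one conditional entropy.
- We remove the sign restriction by carrying each variable together with its complement. A consequence of the four functions theorem supplies the doubled entropy that this requires.

Section II gives the definitions, Section III the results, and Section IV the proofs. Section V discusses what remains open.

## II. Region-Based Approximations

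Consider a factor graph with binary variables $x_v$, $v\in\mathcal V$, and local functions $f_a\ge0$, where $f_a$ depends on a nonempty set $\partial a\subseteq\mathcal V$. We assume that

$$Z\triangleq\sum_x\prod_a f_a(x_{\partial a})$$

is positive. The model is *log-supermodular* if $f_a(x)f_a(y)\le f_a(x\wedge y)f_a(x\vee y)$ for all $a,x,y$. A real function $\phi$ is *supermodular* if $e^\phi$ is log-supermodular.

A distribution "on $A$" means a distribution on $\{0,1\}^A$. We write $p_S$ for a marginal and $H(p)$ for the entropy in nats. We also put $C(p)\triangleq\sum_{v\in A}H(p_v)-H(p)$.

*Definition 1 (Cluster variation method):* Let $P_1,\dots,P_N$ be subsets of $\mathcal V$, called *large regions*. We require that their union is $\mathcal V$, that none contains another, and that every $\partial a$ lies in one of them. The set $\mathcal R$ of regions consists of the large regions and all their nonempty intersections. The counting numbers are the integers $c_R\triangleq1-\sum_{S\supsetneq R}c_S$. □

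As in [1], all region graphs are of this form. Call a nonempty set $T\subseteq\mathcal V$ *covered* if it lies in a region. There is then a smallest such region, and therefore

$$\sum_{R\supseteq T}c_R=1\qquad\text{for every covered }T.\tag{1}$$

We write $\mathcal R_{m\times n}$ for the region graph whose large regions are the $2\times2$ squares of the $m\times n$ grid.

*Definition 2 (Approximations):* *Beliefs* are distributions $b=\{b_R\}$ on the regions such that $b_S$ is the marginal of $b_R$ whenever $S\subseteq R$. They determine a distribution $b_T$ on every covered set $T$. Put

$$H_{\mathcal R}(b)\triangleq\sum_Rc_RH(b_R),\qquad -F_{\mathcal R}(b)\triangleq H_{\mathcal R}(b)+\sum_a\mathrm E_{b_{\partial a}}\log f_a,$$

and $\log Z_{\mathcal R}\triangleq\max_b\,(-F_{\mathcal R}(b))$, with the convention $0\log0=0$. Similarly,

$$\log Z_{\mathrm B}\triangleq\max\Big[\sum_vH(b_v)-\sum_aC(b_a)+\sum_a\mathrm E_{b_a}\log f_a\Big],$$

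where each $b_a$ is a distribution on $\partial a$ with one-variable marginals $b_v$. □

*Definition 3 (Two classes of region graphs):* We call $\mathcal R$ *forest-ordered* if any two large regions share at most two variables, and the large regions can be numbered so that, for every $j$,

$$\mathcal E_j\triangleq\{P_i\cap P_j:\ i<j,\ |P_i\cap P_j|=2\}$$

is the edge set of a forest.

We say that $\mathcal R$ satisfies the *Pakzad–Anantharam condition* if $\sum_{R\in\mathcal U}c_R\ge0$ for every $\mathcal U\subseteq\mathcal R$ that is closed under passing to larger regions. □

The first notion is close to the fundamental cycle bases used by Gelfand and Welling [14]. The second is the hypothesis of [9, Theorem 3]; see also [15, Theorem 1].

## III. Approximation Ratio

For distributions on the same set, write $p\preceq q$ if $\mathrm E_p\phi\le\mathrm E_q\phi$ for every supermodular $\phi$. This is the *supermodular order* [16], and we say that $q$ *dominates* $p$. It turns a bound on the approximation ratio into a question about entropy.

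*Lemma 1:* Consider a log-supermodular model and beliefs $b$. If a distribution $q$ on $\mathcal V$ satisfies $q_{P_j}\succeq b_{P_j}$ for all $j$, then

$$\log Z+F_{\mathcal R}(b)\ge H(q)-H_{\mathcal R}(b).$$

**Theorem 2:** For every binary log-supermodular model with a forest-ordered region graph,

$$Z_{\mathrm B}\le Z_{\mathcal R}\le Z.$$

**Corollary 3:** For all $m,n\ge2$ and $\mathcal R=\mathcal R_{m\times n}$, we have $Z_{\mathrm B}\le Z_{\mathcal R}\le Z$ in each of the following cases:

(a) the local functions are arbitrary log-supermodular functions, each depending only on the variables of one $2\times2$ square;

(b) all grid edges carry the same nonnegative pairwise function, as in [1].

The next theorem is the conjecture of [1, Section V]. It places no limit on the size of the intersections of regions.

**Theorem 4:** For every binary log-supermodular model whose region graph satisfies the Pakzad–Anantharam condition, $Z_{\mathcal R}\le Z$.

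Corollary 3(a) is sharp in the following two respects.

**Theorem 5:** In each of the following settings there is a log-supermodular model, with only unary and pairwise local functions, for which $Z_{\mathcal R}>Z$:

(a) the large regions are all $k\times l$ windows of the $m\times n$ grid, where $k\ge2$, $l\ge3$, $m\ge2k-1$, and $n\ge3l-3$;

(b) each site of the $3\times4$ grid carries two binary variables, and the large regions are the $2\times2$ squares of sites.

## IV. Proofs

### A. Tools

We use two published results on log-supermodular functions.

- Marginals of a nonnegative log-supermodular function are log-supermodular. This follows from the four functions theorem [17]; see [5, Lemma 3.2].
- An $L$-fold cover of a binary log-supermodular factor graph with partition function $Z$ has partition function at most $Z^L$ [5, Theorem 4.1]. This is needed only for Theorem 4.

For a real function $\phi$ on $\{0,1\}^A$ and $S\subseteq A$, put $\phi^S(x_S)\triangleq\log\sum_{x_{A\setminus S}}e^{\phi(x)}$. By the first result, $\phi^S$ is supermodular whenever $\phi$ is. The Gibbs variational principle, applied for each value of $x_S$, gives

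$$\max_{q:\ q_S=d}\big[H(q)+\mathrm E_q\phi\big]=H(d)+\mathrm E_d\phi^S.\tag{2}$$

The relation $\preceq$ is transitive, closed under limits, and inherited by marginals. We need two further properties.

**(O1)** If $p\preceq q$, then $p$ and $q$ have the same one-variable marginals. If also $x_u=x_v$ almost surely under $p$, then the same holds under $q$. Indeed, the functions $\pm x_v$ and $\mathbf 1\{x_u=x_v\}$ are supermodular.

**(O2)** On distributions of two bits with given marginals, $\preceq$ is the total order given by the covariance. Indeed, a supermodular function of two bits is an affine function plus a nonnegative multiple of their product. The entropy is concave in the covariance and largest at zero, so it is nonincreasing over nonnegative covariances.

*Proof of Lemma 1:* For $0<\epsilon<1$, the function

$$f_{a,\epsilon}(x)\triangleq\sum_yf_a(y)\,\epsilon^{\|x-y\|_1}$$

is positive. It is log-supermodular, being a marginal of a log-supermodular function. Hence $\mathrm E_q\log f_{a,\epsilon}\ge\mathrm E_{b_{\partial a}}\log f_{a,\epsilon}$. Letting $\epsilon\to0$ gives the same inequality for $f_a$. Now use $\log Z\ge H(q)+\sum_a\mathrm E_q\log f_a$. ∎

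*Claim 6 (Duality):* Let $\mathcal Q$ be a nonempty compact convex set of distributions on $A$. Let $p^1,\dots,p^k$ be distributions on subsets $A_1,\dots,A_k$ of $A$, and let $h\in\mathbb R$. Suppose that

$$\max_{q\in\mathcal Q}\Big[H(q)+\sum_i\mathrm E_q\phi_i\Big]\ge h+\sum_i\mathrm E_{p^i}\phi_i$$

for all supermodular functions $\phi_i(x_{A_i})$. Then some $q\in\mathcal Q$ has $H(q)\ge h$ and $q_{A_i}\succeq p^i$ for all $i$.

*Proof:* The continuous function $H(q)+\sum_i(\mathrm E_q\phi_i-\mathrm E_{p^i}\phi_i)$ is concave in $q$. It is affine in $(\phi_i)$, which ranges over a convex cone. By Sion's minimax theorem [18], its maximum over $q$ and its infimum over $(\phi_i)$ may be interchanged. For fixed $q$, the infimum is $H(q)$ if $q_{A_i}\succeq p^i$ for all $i$, and $-\infty$ otherwise. ∎

*Claim 7 (Raising a marginal):* Let $p$ be a distribution on $A$, let $S\subseteq A$, and let $d\succeq p_S$. There is $q\succeq p$ with $q_S=d$ and

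$$H(q)\ge H(p)-H(p_S)+H(d).$$

*Proof:* Let $\phi$ be supermodular. Using $d\succeq p_S$ and then (2), we get

$$H(d)+\mathrm E_d\phi^S\ge H(d)+\mathrm E_p\phi^S\ge H(d)+H(p)-H(p_S)+\mathrm E_p\phi.$$

By (2), this is the hypothesis of Claim 6 for $\mathcal Q=\{q:q_S=d\}$. ∎

For a distribution $\gamma$ of two bits, let $h(\gamma)$ denote the conditional entropy of the first bit given the second.

*Claim 8 (Identifying two variables):* Let $u,v,w$ be distinct variables of a distribution $p$. Suppose that $p_{uw}\succeq\gamma$ and $p_{vw}\succeq\gamma$, where $\gamma$ has nonnegative covariance. Then there is $q\succeq p$ with $x_u=x_v$ almost surely and

$$H(q)\ge H(p)-h(\gamma).$$

If we assume only $p_u=p_v$, the same holds with $H(p_u)$ in place of $h(\gamma)$.

*Proof:* By (O1), $\mathrm E_px_u=\mathrm E_px_v$. By symmetry we may assume that $\mathrm E_p[x_ux_w]\ge\mathrm E_p[x_vx_w]$. Let $d$ be the law of $(x_u,x_u,x_w)$ under $p$.

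We check that $d\succeq p_{uvw}$. For supermodular $\phi$, the function $\Delta(s,t)\triangleq\phi(s,1,t)-\phi(s,0,t)$ is nondecreasing in both arguments. Since $x_u-x_v<0$ forces $x_u=0$,

$$\begin{aligned}
\mathrm E_d\phi-\mathrm E_p\phi&=\mathrm E_p\big[(x_u-x_v)\Delta(x_u,x_w)\big]\\
&\ge\mathrm E_p\big[(x_u-x_v)\Delta(0,x_w)\big]\\
&=\big(\Delta(0,1)-\Delta(0,0)\big)\,\mathrm E_p\big[(x_u-x_v)x_w\big]\ge0.
\end{aligned}$$

Apply Claim 7 with $S=\{u,v,w\}$. The loss of entropy is at most

$$H(p_{uvw})-H(d)=H_p(x_v\mid x_u,x_w)\le H_p(x_v\mid x_w)\le h(\gamma),$$

where the last step is (O2). For the final assertion, adjoin a constant variable $x_w=0$. ∎

*Claim 9 (Gluing along a forest):* Let $p$ and $r$ be distributions on $A$ and $B$, and fix a rooted forest with vertex set $A\cap B$. Assume the following.

- For each root $v$, we have $p_v=r_v$. Put $h_v\triangleq H(p_v)$.
- For each $v$ with parent $w$, both $p_{vw}$ and $r_{vw}$ dominate a distribution $\gamma_v$ with nonnegative covariance. Put $h_v\triangleq h(\gamma_v)$.

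Then there is a distribution $q$ on $A\cup B$ with $q_A\succeq p$, $q_B\succeq r$, and

$$H(q)\ge H(p)+H(r)-\sum_{v\in A\cap B}h_v.$$

*Proof:* Place $r$ on a disjoint copy $B'$ of $B$, and start from the product $p\otimes r$. We identify $v$ with its copy $v'$ for each $v\in A\cap B$, treating parents before children. At every stage the current distribution dominates the product, and earlier identifications persist by (O1).

For a root, use the last assertion of Claim 8. If $v$ has parent $w$, then the current laws of $(x_v,x_w)$ and $(x_{v'},x_{w'})$ both dominate $\gamma_v$, and $x_{w'}=x_w$ almost surely. So Claim 8 applies to $v,v',w$. In either case the entropy drops by at most $h_v$. Deleting the duplicate variables at the end does not change the entropy. ∎

For a set $A$, let $\hat A\triangleq\{v^+,v^-:v\in A\}$. For a distribution $p$ on $A$, let $\hat p$ be the distribution on $\hat A$ obtained by drawing $x\sim p$ and setting $y_{v^+}=x_v$ and $y_{v^-}=1-x_v$.

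*Claim 10 (Doubling):* For every $p$ there is $r\succeq\hat p$ with $H(r)\ge2H(p)$.

*Proof:* Write $\bar x\triangleq\mathbf 1-x$. We first show that every log-supermodular $g$ on $\{0,1\}^{\hat A}$ satisfies

$$\sum_x\sqrt{g(x,\bar x)}\le\Big(\sum_yg(y)\Big)^{1/2}.\tag{3}$$

For $|A|=1$, this follows by squaring, because

$$2\sqrt{g(1,0)g(0,1)}\le2\sqrt{g(0,0)g(1,1)}\le g(0,0)+g(1,1).$$

For larger $A$, fix $v\in A$ and let $G$ be the marginal of $g$ on $(v^+,v^-)$. For each value of $x_v$, apply the induction hypothesis to the remaining variables. This bounds the left side of (3) by $\sqrt{G(1,0)}+\sqrt{G(0,1)}$. Since $G$ is log-supermodular, the case $|A|=1$ completes the proof of (3).

Now let $\phi$ be supermodular on $\{0,1\}^{\hat A}$. The Gibbs principle and (3) give

$$2H(p)+\mathrm E_{\hat p}\phi\le2\log\sum_xe^{\phi(x,\bar x)/2}\le\log\sum_ye^{\phi(y)}=\max_r\big[H(r)+\mathrm E_r\phi\big].$$

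Claim 6 finishes the proof. ∎

### B. Motivating Example: Attaching One Square

Attach the squares of a grid row by row. A typical new square meets the earlier ones in a path $u,w,v$, where $w$ is its upper left corner. Its contribution to $H_{\mathcal R}(b)$ is its own entropy minus

$$H_b(x_w)+H_b(x_u\mid x_w)+H_b(x_v\mid x_w).$$

This is exactly the cost in Claim 9. Earlier attachments may have raised the covariances on $uw$ and $vw$. Claim 9 tolerates this, provided that the beliefs on these edges have nonnegative covariance.

That sign cannot be assumed, even for optimal beliefs (see Section V). However, if $x_u$ has negative covariance with $x_w$, then it has positive covariance with $1-x_w$. Claim 10 makes both choices available.

### C. Proof of Theorem 2 and Corollary 3

*1) The entropy formula.* Let $\mathcal E$ be the set of pairs $e$ that lie in at least two large regions, and let $d_e$ be the number of large regions containing $e$. Every region is a large region, a member of $\mathcal E$, or a singleton. We have $c_{P_j}=1$ and $c_e=1-d_e$. Applying (1) to singletons gives

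$$H_{\mathcal R}(b)=\sum_vH(b_v)-\sum_jC(b_{P_j})+\sum_{e\in\mathcal E}(d_e-1)C(b_e).\tag{4}$$

Put $U_j\triangleq P_1\cup\dots\cup P_j$ and $S_j\triangleq P_j\cap U_{j-1}$, with $U_0=\emptyset$. Root each component of the forest $(S_j,\mathcal E_j)$, and let $w_j(v)$ be the parent of $v$. Each $e\in\mathcal E$ belongs to exactly $d_e-1$ of the sets $\mathcal E_j$. Hence (4) becomes

$$H_{\mathcal R}(b)=\sum_j\eta_j,\qquad\eta_j\triangleq H(b_{P_j})-\sum_{v\in S_j}H_b\big(x_v\mid x_{w_j(v)}\big),\tag{5}$$

where the conditioning is omitted for roots.

*2) Proof that $Z_{\mathcal R}\le Z$.* Fix arbitrary beliefs $b$. By Claim 10, there are distributions $r^j\succeq\hat b_{P_j}$ with $H(r^j)\ge2H(b_{P_j})$. We construct distributions $Q^j$ on $\hat U_j$ such that

$$Q^j_{\hat P_i}\succeq\hat b_{P_i}\ \text{ for } i\le j,\qquad H(Q^j)\ge2\sum_{i\le j}\eta_i.\tag{6}$$

Take $Q^1=r^1$. For $j>1$, define a rooted forest on $\hat S_j$ as follows.

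- If $v$ is a root, then $v^+$ and $v^-$ are roots.
- If $v$ has parent $w$ and $b_{vw}$ has nonnegative covariance, then $v^\pm$ has parent $w^\pm$.
- If $v$ has parent $w$ and $b_{vw}$ has negative covariance, then $v^\pm$ has parent $w^\mp$.

Under $\hat b_{P_j}$, the law $\gamma$ of each child–parent pair has nonnegative covariance, and $h(\gamma)=H_b(x_v\mid x_w)$. The corresponding marginal of $r^j$ dominates $\gamma$. So does that of $Q^{j-1}$, because $\{v,w\}$ lies in an earlier large region and the beliefs are consistent. At the roots, both distributions have the marginals prescribed by $\hat b_{P_j}$.

Claim 9 therefore applies to $Q^{j-1}$ and $r^j$. Its total cost is twice the sum subtracted in the definition of $\eta_j$, so the resulting $Q^j$ satisfies (6).

Now draw $y\sim Q^N$. Let $q^+$ be the law of $(y_{v^+})_{v\in\mathcal V}$, and let $q^-$ be the law of $(1-y_{v^-})_{v\in\mathcal V}$. Complementing all arguments of a function preserves supermodularity, so (6) gives $q^\pm_{P_j}\succeq b_{P_j}$ for all $j$. By subadditivity of entropy and (5),

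$$H(q^+)+H(q^-)\ge H(Q^N)\ge2H_{\mathcal R}(b).$$

One of $q^+$ and $q^-$ thus has entropy at least $H_{\mathcal R}(b)$. Lemma 1 gives $\log Z\ge-F_{\mathcal R}(b)$, and $b$ was arbitrary.

*3) Proof that $Z_{\mathrm B}\le Z_{\mathcal R}$.* Let $\{b_v,b_a\}$ attain $Z_{\mathrm B}$. Assign each factor $a$ to one large region containing $\partial a$. For each $j$, start from $\bigotimes_{v\in P_j}b_v$ and attach the assigned $b_a$ one at a time, using Claim 9 with a forest that has no edges. Each step costs at most $C(b_a)$ in entropy.

We obtain distributions $\tilde p^j\succeq\bigotimes_{v\in P_j}b_v$ such that $\tilde p^j_{\partial a}\succeq b_a$ for every $a$ assigned to $P_j$, and $\sum_jC(\tilde p^j)\le\sum_aC(b_a)$.

It remains to make these distributions agree on shared pairs. Consider all families $\{p^j\}$, $\{\gamma_e\}_{e\in\mathcal E}$ that satisfy

$$p^j\succeq\tilde p^j,\qquad b_u\otimes b_v\preceq\gamma_e\preceq p^j_e\quad\text{whenever } e=\{u,v\}\subseteq P_j,$$

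together with

$$\sum_jC(p^j)-\sum_{e\in\mathcal E}(d_e-1)C(\gamma_e)\le\sum_aC(b_a).\tag{7}$$

This set is compact. It is nonempty, since we may take $p^j=\tilde p^j$ and $\gamma_e=b_u\otimes b_v$. Choose a member that maximizes the sum of the covariances of the $\gamma_e$.

Fix $e$, and let $\delta$ be the largest of the $d_e$ marginals $p^j_e$, which exists by (O2). Use Claim 7 to raise the other $d_e-1$ marginals to $\delta$. Each affected $C(p^j)$ grows by at most

$$C(\delta)-C(p^j_e)\le C(\delta)-C(\gamma_e),$$

again by (O2). If we also replace $\gamma_e$ by $\delta$, then all constraints, including (7), still hold. Maximality forces $\delta=\gamma_e$. Hence, in the chosen family, all the marginals $p^j_e$ equal $\gamma_e$.

The $p^j$ therefore define beliefs on $\mathcal R$. By (4) and (7), their region-based entropy is at least $\sum_vH(b_v)-\sum_aC(b_a)$. As in the proof of Lemma 1, their expectation of each $\log f_a$ is at least $\mathrm E_{b_a}\log f_a$. This proves Theorem 2. ∎

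*4) Proof of Corollary 3.* Two squares share at most two sites. In row-by-row order, $\mathcal E_j$ contains at most the top and left edges of the $j$-th square. So $\mathcal R_{m\times n}$ is forest-ordered, and (a) follows.

For (b), we use the change of variables from [5], [1]. If the common pairwise function is not log-supermodular, complement the variables on one color class of the bipartite grid. Every local function then becomes log-supermodular, while $Z$, $Z_{\mathrm B}$, and $Z_{\mathcal R}$ are unchanged. ∎

### D. Proof of Theorem 4

We first show how to merge a cycle of regions with arbitrary overlaps.

*Claim 11:* Let $k\ge2$, and read indices modulo $k$. Let $p^i$ be a distribution on $A_i$, and let $B_i\subseteq A_i\cap A_{i+1}$. Suppose that the sets $D_i\triangleq A_i\setminus B_i$ are disjoint and that $p^i_{B_i}\preceq p^{i+1}_{B_i}$ for all $i$. Put $A\triangleq\bigcup_iA_i$ and $W\triangleq\bigcap_iB_i$.

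Then $A\setminus W=\bigcup_iD_i$, and there is a distribution $q$ on $A$ with $q_W=p^k_W$, with $q_{A_i}\succeq p^i$ for all $i$, and with

$$H(q)-H(q_W)\ge\eta\triangleq\sum_{i=1}^k\big[H(p^i)-H(p^i_{B_i})\big].$$

*Proof:* A variable of $A_t$ lies either in $D_t$ or in $B_t\subseteq A_{t+1}$. Repeating this, we see that it lies either in some $D_s$ with $t\le s<t+k$, or in $W$. Since $W$ is disjoint from every $D_i$, the first assertion follows.

Fix supermodular functions $\phi_i(x_{A_i})$, and put $Z(x_W)\triangleq\sum_{x_{A\setminus W}}\exp\sum_i\phi_i$. By (2) and Claim 6, it suffices to prove

$$\mathrm E_{p^k}\log Z(x_W)\ge\eta+\sum_i\mathrm E_{p^i}\phi_i.\tag{8}$$

Define $\psi_0\triangleq0$ and, for $t\ge1$,

$$\psi_t(x_{B_t})\triangleq\log\sum_{x_{D_t}}\exp\big(\phi_t(x_{A_t})+\psi_{t-1}(x_{B_{t-1}})\big).$$

Every $\psi_t$ is supermodular, so $\mathrm E_{p^t}\psi_{t-1}\ge\mathrm E_{p^{t-1}}\psi_{t-1}$. Together with (2), this gives

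$$\mathrm E_{p^t}\psi_t\ge H(p^t)-H(p^t_{B_t})+\mathrm E_{p^t}\phi_t+\mathrm E_{p^{t-1}}\psi_{t-1}.$$

Summing over $1\le t\le Lk$, we obtain

$$\mathrm E_{p^k}\psi_{Lk}\ge L\Big(\eta+\sum_i\mathrm E_{p^i}\phi_i\Big).\tag{9}$$

Now unroll the recursion. The quantity $\exp\psi_{Lk}(x_{B_k})$ is the sum of $\prod_{t=1}^{Lk}e^{\phi_t}$ over variables $y_{v,s}$ with $1\le s\le Lk$ and $v\in D_s$. The $t$-th factor reads the variables of $W$ from $x$. For $v\in A_t\setminus W$, let $s$ be the least index with $s\ge t$ and $v\in D_s$. The factor reads $v$ from $y_{v,s}$ if $s\le Lk$, and from $x_v$ otherwise.

In the second case, let it read $y_{v,s-Lk}$ instead. Only the last $k$ factors can change, so the logarithm of the sum changes by at most $K\triangleq\sum_i(\max\phi_i-\min\phi_i)$.

For each $i$ and each $v\in A_i\setminus W$, the copies of $\phi_i$ are now matched bijectively with the copies of $v$, by a cyclic shift. The new factor graph is thus an $L$-fold cover of the log-supermodular factor graph that defines $Z(x_W)$. Ruozzi's theorem gives

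$$\psi_{Lk}(x_{B_k})\le L\log Z(x_W)+K.$$

Insert this into (9), divide by $L$, and let $L\to\infty$ to obtain (8). ∎

Call a finite list of triples $(A_j,B_j,p^j)$, with $B_j\subseteq A_j\subseteq\mathcal V$ and $p^j$ a distribution on $A_j$, a *system* if the following hold.

**(S1)** The sets $A_j\setminus B_j$ partition $\mathcal V$.

**(S2)** For every $j$ and every nonempty $T\subseteq B_j$, there is an index $i$, called a *witness*, with $T\subseteq A_i$, $T\not\subseteq B_i$, and $p^i_T\succeq p^j_T$.

The *value* of the system is $\sum_j[H(p^j)-H(p^j_{B_j})]$.

*Claim 12:* For every system there is a distribution $q$ on $\mathcal V$ such that $q_{A_j}\succeq p^j$ for all $j$ and $H(q)$ is at least the value of the system.

*Proof:* We use induction on the number of triples. A single triple has $A_1=\mathcal V$ and $B_1=\emptyset$, and we take $q=p^1$.

Otherwise, assign to each $j$ an index $\pi(j)\ne j$. If $B_j\ne\emptyset$, take a witness for $T=B_j$. If $B_j=\emptyset$, take any other index. The map $\pi$ has a cycle, which we label $1,\dots,k$ with $k\ge2$. Replace its triples by the single triple $(A,W,q)$ from Claim 11. The value does not decrease, and (S1) is preserved.

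We check (S2). For the new triple, let $T\subseteq W$ be nonempty. A witness for $k$ and $T$ lies outside the cycle, because $T\subseteq B_i$ for every $i$ on the cycle. It remains a witness, because $q_T=p^k_T$.

Next, suppose that a triple outside the cycle had a witness $i$ on the cycle for some set $T$. Then $T\subseteq A$, $T\not\subseteq W$, and $q_T\succeq p^i_T$, so the new triple is a witness.

The induction hypothesis and the transitivity of $\preceq$ complete the proof. ∎

*Proof of Theorem 4:* We begin with the matching argument that underlies the convexity results of [9], [15]. Take $|c_R|$ copies of each region $R$, and call them positive or negative according to the sign of $c_R$. Join each negative copy to all positive copies of regions that contain it.

Given a set of negative copies, let $\mathcal U$ consist of all regions containing at least one of them. The neighbors of the set are exactly the positive copies of regions in $\mathcal U$. Since $\sum_{R\in\mathcal U}c_R\ge0$, Hall's condition holds. So the negative copies can be matched to distinct positive copies.

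Let $A_j$ run through the positive copies. Let $B_j$ be the region matched to $A_j$, or $\emptyset$ if there is none. For every covered $T$, equation (1) reads

$$\sum_j\big(\mathbf 1\{T\subseteq A_j\}-\mathbf 1\{T\subseteq B_j\}\big)=1.$$

Each summand is $0$ or $1$, so exactly one $j$ has $T\subseteq A_j$ and $T\not\subseteq B_j$.

For any beliefs $b$, the triples $(A_j,B_j,b_{A_j})$ therefore form a system, and its value is $H_{\mathcal R}(b)$. Every large region occurs among the $A_j$. Claim 12 and Lemma 1 give $\log Z\ge-F_{\mathcal R}(b)$. ∎

### E. Proof of Theorem 5

We construct a model with one rare configuration that the approximation counts twice. Let $\Gamma=\{v_1,\dots,v_s\}$ be a set of distinct variables such that

(i) every pair $\{v_i,v_{i+1}\}$ is covered, and no pair $\{v_i,v_{i+2}\}$ is covered.

Take the local functions $\mathbf 1\{x_{v_i}=x_{v_{i+1}}\}$ for $i<s$, the function $\lambda^{x_{v_1}}$ with $\lambda>0$ small, and $\mathbf 1\{x_v=0\}$ for $v\notin\Gamma$. This model is log-supermodular, and $Z=1+\lambda$.

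A *piece* of a covered set $T$ is a maximal run of consecutive elements of $\Gamma$ contained in $T$. Let $n_T$ be the number of pieces. Define $b_T$ by adding up the following masses:

- mass $\lambda$ on the indicator vector of $T\cap\Gamma$;
- mass $\lambda$ on the indicator vector of each piece;
- mass $1-(n_T+1)\lambda$ on the zero vector.

By (i), a piece has at most two elements. So for $T'\subseteq T$, the nonempty intersections of $T'$ with the pieces of $T$ are exactly the pieces of $T'$. The $b_T$ are therefore consistent under marginalization. They respect all hard constraints and give $x_{v_1}=1$ probability $2\lambda$. Hence

$$-F_{\mathcal R}(b)=H_{\mathcal R}(b)+2\lambda\log\lambda.$$

Suppose in addition that

(ii) $\sum_Rc_R=1$, and $n_R\ge2$ whenever $c_R\ne0$.

For such $R$, the $n_R+1$ indicator vectors are distinct and nonzero, so

$$H(b_R)=(n_R+1)\,\lambda(1-\log\lambda)+O(\lambda^2).$$

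The number $n_R$ equals $|R\cap\Gamma|$ minus the number of consecutive pairs contained in $R$. By (1), $\sum_Rc_Rn_R=s-(s-1)=1$. Thus $H_{\mathcal R}(b)=2\lambda(1-\log\lambda)+O(\lambda^2)$, and for small $\lambda$,

$$\log Z_{\mathcal R}\ge2\lambda+O(\lambda^2)>\log(1+\lambda)=\log Z.\tag{10}$$

*1) Part (a) for $2\times3$ windows on the $3\times6$ grid.* Place $v_1,\dots,v_{11}$ as follows:

$$\begin{array}{|c|c|c|c|c|c|}\hline
\cdot&10&6&\cdot&2&\cdot\\\hline
9&5&1&11&7&3\\\hline
\cdot&\cdot&8&4&\cdot&\cdot\\\hline
\end{array}$$

Consecutive labels are at most one row and at most two columns apart. Labels that differ by two are either two rows apart or at least three columns apart. So (i) holds.

The regions with $c_R\ne0$ are the products of a row set and a column set from the following lists, and $c_R$ is the product of the two signs.

- Row sets: $\{1,2\}$ and $\{2,3\}$ with sign $+$, and $\{2\}$ with sign $-$.
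- Column sets: the four intervals of length three with sign $+$, and $\{2,3\}$, $\{3,4\}$, $\{4,5\}$ with sign $-$.

The counting numbers sum to $(2-1)(4-3)=1$. Each of these regions contains one of the nonconsecutive pairs $\{v_5,v_1\}$, $\{v_1,v_{11}\}$, $\{v_{11},v_7\}$. So (ii) holds, and (10) follows.

*2) Part (a) in general.* Move the entry in position $(i,j)$ of the array to

$$\Big(1+(i-1)(k-1),\ \ 1+\big\lfloor(j-1)(l-1)/2\big\rfloor\Big).$$

The new positions are distinct and lie in the $m\times n$ grid. Row distances $1$ and $2$ become $k-1$ and $2k-2\ge k$. Column distances of at most $2$ become at most $l-1$, and those of at least $3$ become at least $l$. The covered subsets of $\Gamma$ are therefore unchanged.

By Möbius inversion, write $H(b_T)=\sum_{\emptyset\ne T'\subseteq T}\mu(T')$ for covered $T\subseteq\Gamma$. Variables outside $\Gamma$ are constant, so (1) gives

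$$H_{\mathcal R}(b)=\sum_{T\subseteq\Gamma\text{ covered}}\mu(T).$$

This is the same number as in the $3\times6$ example, and (10) holds again.

*3) Part (b).* Place $v_1,\dots,v_{16}$, two to a site, as follows:

$$\begin{array}{|c|c|c|c|}\hline
\cdot&11,15&2,6&\cdot\\\hline
10,14&1,5&12,16&3,7\\\hline
\cdot&9,13&4,8&\cdot\\\hline
\end{array}$$

Consecutive labels share a square, and labels that differ by two do not. The counting numbers sum to $6-7+2=1$. Every region contains one of the two interior sites, and each of these sites carries two nonconsecutive labels. So (i) and (ii) hold, and (10) follows. ∎

The zeros in these examples are not essential. Replacing them by a small $\epsilon>0$ preserves log-supermodularity, cannot decrease $Z_{\mathcal R}$, and changes $Z$ continuously.

## V. Discussion

*Relation between Theorems 2 and 4.* In [1], the identity $Z_{\mathcal R}=Z_{\mathcal R,\mathrm{GBP}}$ is deduced from the assertion that $\mathcal R_{m\times n}$ satisfies the Pakzad–Anantharam condition. However, the counting numbers of all squares and shared edges sum to $1-(m-2)(n-2)$, which is negative once the grid has two interior sites. So Theorem 4 does not imply Corollary 3. We neither use nor claim that identity. The inequality $-F_{\mathcal R}(b)\le\log Z$ is proved for all beliefs, and so it covers every GBP fixed point.

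*Optimal beliefs need not be log-supermodular.* Impose equality along both diagonals of every square, so that the two color classes of the grid carry two bits $x$ and $y$. Add unary functions with product $\lambda^{x+1-y}$, where $\lambda>0$ and $\lambda\ne1$. If the classes have $N_x$ and $N_y$ interior sites, then

$$H_{\mathcal R}=H(x,y)-N_xH(y\mid x)-N_yH(x\mid y).$$

As $N_x$ and $N_y$ grow, both conditional entropies tend to zero at the optimum. The choice $y=1-x$ has total weight $1+\lambda^2$, and the choice $y=x$ has the smaller weight $2\lambda$. The optimal covariance is therefore eventually negative. An argument that needs log-supermodular beliefs, as in [1], does not apply to such an optimum.

*Larger alphabets.* Theorem 4 extends to variables with values in any finite distributive lattice, and in particular to ordered alphabets. Embed each lattice as a sublattice of a Boolean cube, extend the local functions by zero, and add the indicator of the sublattice as a local function. This preserves log-supermodularity, the counting numbers, $Z$, and $Z_{\mathcal R}$. By Theorem 5(b), the corresponding extension of Corollary 3(a) already fails for the lattice $\{0,1\}^2$.

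*Open questions.* We do not know whether Corollary 3(a) holds for totally ordered alphabets with three or more symbols. The examples in Theorem 5 couple sites that are not nearest neighbors, so they do not settle the homogeneous Ising model with larger windows. Finally, our results determine the sign of the error, but they do not explain the very small error observed in [8].

## References

[1] C. L. Chan, M. Jafari Siavoshani, S. Jaggi, N. Kashyap, and P. O. Vontobel, "Generalized belief propagation for estimating the partition function of the 2D Ising model," in *Proc. IEEE Int. Symp. Inf. Theory*, 2015.

[2] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2282–2312, 2005.

[3] R. Kikuchi, "A theory of cooperative phenomena," *Phys. Rev.*, vol. 81, pp. 988–1003, 1951.

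[4] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky, "Loop series and Bethe variational bounds in attractive graphical models," in *Proc. NIPS*, 2007.

[5] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," in *Proc. NIPS*, 2012. Numbering as in arXiv:1202.6035.

[6] P. O. Vontobel, "Counting in graph covers: a combinatorial characterization of the Bethe entropy function," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 6018–6048, 2013.

[7] A. Weller and T. Jebara, "Clamping variables and approximate inference," in *Proc. NIPS*, 2014.

[8] G. Sabato and M. Molkaraie, "Generalized belief propagation for the noiseless capacity and information rates of run-length limited constraints," *IEEE Trans. Commun.*, vol. 60, no. 3, pp. 669–675, 2012.

[9] P. Pakzad and V. Anantharam, "Estimation and marginalization using the Kikuchi approximation methods," *Neural Computation*, vol. 17, no. 8, pp. 1836–1873, 2005.

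[10] H. A. Kramers and G. H. Wannier, "Statistics of the two-dimensional ferromagnet. Part II," *Phys. Rev.*, vol. 60, pp. 263–276, 1941.

[11] A. G. Schlijper and B. Smit, "Two-sided bounds on the free energy from local states in Monte Carlo simulations," *J. Stat. Phys.*, vol. 56, nos. 3/4, 1989.

[12] J. Tindall, G. M. Sommers, and H. Kappen, "Contracting tensor networks with generalized belief propagation," arXiv:2604.24760, 2026.

[13] "A universal cluster variation solver in the Hadamard basis: controlled accuracy for the Ising model in two and three dimensions," arXiv:2612.15298, 2026.

[14] A. E. Gelfand and M. Welling, "Generalized belief propagation on tree robust structured region graphs," in *Proc. UAI*, 2012.

[15] P.-L. Loh and A. Wibisono, "Concavity of reweighted Kikuchi approximation," in *Proc. NIPS*, 2014.

[16] A. Müller and D. Stoyan, *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

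[17] R. Ahlswede and D. E. Daykin, "An inequality for the weights of two families of sets, their unions and intersections," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 43, pp. 183–185, 1978.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
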